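\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm, right=2cm, top=2cm, bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Convergence of the Luce-score iteration for maxentropic Markov chains:\\ a short proof by running maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bolzern, Colaneri and De Nicolao compute the maximum entropy Markov chain on a given graph, with a given positive stationary distribution, by an iteration on Luce scores. Their main theorem says that the scores converge to a positive equilibrium, from every positive initial state, exactly when the distribution is stationary for some chain with that graph. We give a short, self-contained proof. The running maxima of the scores are themselves used as scores, and a balance of probability then shows that every trajectory is bounded. Convergence follows from the inequality of arithmetic and geometric means and from the monotonicity of the iteration. The argument needs no prior existence theorem, no normalization and no decomposition of the graph, and it covers the case of nonunique scores. It gives no rate of convergence. The Luce form of the maxentropic chain and the Hall-type test of feasibility are recovered as corollaries.
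\end{abstract}

\section{Introduction}

In web ranking and in robotic surveillance, a Markov chain often has to be built from its graph and its stationary distribution alone \cite{Kumar15,George19}. One may select the chain of largest entropy rate, or look for one whose transitions are proportional to node scores, as in Luce's choice model \cite{Luce59}. Bolzern, Colaneri and De Nicolao \cite{BCD26} show that these two choices agree, and they compute the scores as the limit of a positive dynamical system. Their main result \cite[Theorem 1]{BCD26} is that this system converges from every positive initial state if and only if the stationary distribution is consistent with the graph. The subject of this paper is the proof of that result.

The argument in \cite{BCD26} first obtains an equilibrium from the Lagrange conditions for entropy maximization, and then introduces a Lyapunov-like function. That function is nonincreasing, but the strict decrease asserted for it can fail (see the Appendix), so the argument needs to be completed.

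The theorem itself is true, and it belongs to the theory of matrix scaling, surveyed in \cite{Idel16}. Indeed, the update map is the operator of Menon \cite{Menon67} and of Brualdi, Parter and Schneider \cite{BPS66}, and one update is one full cycle of the Sinkhorn algorithm \cite{SK67}. The link with Luce's model is developed in \cite{Qu23}. A short proof that a scaling exists, by minimization of an auxiliary function, is due to Sinkhorn \cite{Sinkhorn74}. Short proofs that the scaled \emph{matrices} converge are due to Csisz\'ar \cite{Csiszar75}, Pretzel \cite{Pretzel80} and Pukelsheim \cite{Pukelsheim14}. Convergence of the \emph{scores} takes a further argument, because groups of scores may be rescaled independently without changing the matrix. It follows, for instance, from the geometric estimates in \cite[Theorem 2]{BL18}. Explicit rates are known for positive matrices \cite{FL89} and, once a scaling is known to exist, under connectivity or spectral assumptions \cite{Qu23,He26}.

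We prove existence and convergence together, in three steps. First, the trajectory is bounded, as is seen by evaluating the probability balance at its running maximum. Second, every limit point is a positive equilibrium. Third, a trajectory that comes close to an equilibrium stays close to it. The tools are the order properties of the update map, the inequality of arithmetic and geometric means, and the Bolzano--Weierstrass theorem.

Our contribution is the first step, which we have not found in the literature. It has several relatives. Fortet \cite{Fortet40} solved the Schr\"odinger system by a truncated, monotone version of the same iteration, see \cite{Leonard19}. Envelopes of trajectories are a familiar tool for order-preserving homogeneous maps \cite{GG04}. The fact that items with very large scores capture all the demand available to them is used in the inversion of market shares \cite{BLP95}. The other two steps are classical: products made monotone by the inequality of means appear in \cite{SK67}, and the trapping argument is standard in nonlinear Perron--Frobenius theory \cite{LN12}.

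Section 2 fixes the setting. Section 3 contains the theorem and its entire proof. Section 4 derives the consequences for entropy and consistency, and Section 5 concludes. The Appendix examines the Lyapunov-like function of \cite{BCD26}.

\vspace{0.5cm}
\noindent
\emph{Notation.} Inequalities between vectors are entrywise. The set of strictly positive vectors of $\mathbb R^M$ with unit sum is $\Delta$. For a set of indices $\mathcal A$, we write $\pi(\mathcal A)=\sum_{j\in\mathcal A}\pi_j$.

\section{Preliminaries}

Let $\Gamma\in\{0,1\}^{M\times M}$ be the adjacency matrix of a directed graph on $\mathcal M=\{1,\ldots,M\}$, with self-loops allowed. Throughout the paper, $\pi\in\Delta$ is fixed and $\Gamma$ has no zero row and no zero column. This includes the irreducible and aperiodic graphs considered in \cite{BCD26}.

Denote by $\mathcal P(\Gamma,\pi)$ the set of row-stochastic matrices $Q=[q_{ij}]$ such that
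$$
\pi^\top Q=\pi^\top,\qquad q_{ij}>0 \iff \Gamma_{ij}=1 .
$$
When this set is nonempty, $\pi$ is called \emph{consistent} with $\Gamma$, and we write $\pi\in\mathcal D(\Gamma)$.

A score vector $z>0$ defines the Luce transition matrix $P(z)$, with entries
$$
p_{ij}(z)=\frac{\Gamma_{ij}z_j}{(\Gamma z)_i}.
$$
This matrix is row-stochastic, and it is positive exactly on the edges of the graph.

\section{Convergence of the score iteration}

\subsection{The dynamical system}

Steps 2 and 3 of \cite[Algorithm 1]{BCD26} define the system
\begin{equation}
\label{eq.sys}
z^{[k+1]}=T(z^{[k]}),\qquad
T_j(z)=\frac{\pi_j}{\sum_i \Gamma_{ij}\,\pi_i/(\Gamma z)_i},\quad j\in\mathcal M .
\end{equation}
An \emph{equilibrium} is a vector $x>0$ with $T(x)=x$. The map $T$ sends the open positive orthant continuously into itself. It is order-preserving and homogeneous:
\begin{equation}
\label{eq.order}
0<z\le w \ \Longrightarrow\ T(z)\le T(w),\qquad T(\alpha z)=\alpha T(z)\quad (\alpha>0).
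\end{equation}
Comparing the definitions of $P(z)$ and $T(z)$ gives the balance identity
\begin{equation}
\label{eq.balance}
\sum_i\pi_i\,p_{ij}(z)=\pi_j\,\frac{z_j}{T_j(z)},\qquad j\in\mathcal M,\quad z>0 .
\end{equation}

\subsection{The convergence theorem}

\begin{theorem}
\label{th.main}
Let $\pi\in\Delta$, and let $\Gamma$ have no zero row or column. If $\pi\in\mathcal D(\Gamma)$, then the trajectory of \eqref{eq.sys} converges to an equilibrium for every $z^{[0]}>0$. Conversely, if one trajectory converges to an equilibrium, then $\pi\in\mathcal D(\Gamma)$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Fix $Q\in\mathcal P(\Gamma,\pi)$ and $z^{[0]}>0$.

\medskip\noindent
\emph{Step 1: the trajectory is bounded.} Define the running maxima and the set of unbounded scores by
$$
m_j^{[k]}=\max_{0\le l\le k}z_j^{[l]},\qquad
\mathcal J=\{j:\ m_j^{[k]}\to\infty\}.
$$
For every node $i$ and all large $k$,
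$$
\sum_{j\in\mathcal J}q_{ij}\le\sum_{j\in\mathcal J}p_{ij}(m^{[k]}).
$$
Indeed, if $\mathcal J$ contains none or all of the out-neighbors of $i$, both sides are $0$ or both are $1$. Otherwise the left side is less than $1$, while the right side tends to $1$. Multiplying by $\pi_i$ and summing over $i$, we get
\begin{equation}
\label{eq.inflow}
\pi(\mathcal J)\le\sum_i\pi_i\sum_{j\in\mathcal J}p_{ij}(m^{[k]})\qquad\text{for all large }k .
\end{equation}

For $j\in\mathcal J$ and large $k$, the maximum $m_j^{[k+1]}$ is not attained at time $0$. Hence, for some $l\le k$,
$$
m_j^{[k+1]}=T_j(z^{[l]})\le T_j(m^{[k]}),
$$
by \eqref{eq.order}. Together with \eqref{eq.balance} and \eqref{eq.inflow}, this gives
$$
\sum_{j\in\mathcal J}\pi_j\ \le\ \sum_{j\in\mathcal J}\pi_j\,\frac{m_j^{[k]}}{T_j(m^{[k]})}\ \le\ \sum_{j\in\mathcal J}\pi_j\,\frac{m_j^{[k]}}{m_j^{[k+1]}} .
$$
No ratio in the last sum exceeds $1$, so all of them equal $1$. Thus $m_j^{[k]}$ is eventually constant for each $j\in\mathcal J$, which means that $\mathcal J$ is empty.

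\medskip\noindent
\emph{Step 2: a limit point is an equilibrium.} Let $G(z)=\prod_j z_j^{\pi_j}$, a continuous function of $z\ge0$. For $z>0$, the weighted inequality of arithmetic and geometric means and \eqref{eq.balance}, summed over $j$, give
$$
\frac{G(z)}{G(T(z))}\le\sum_j\pi_j\,\frac{z_j}{T_j(z)}=1,
$$
with equality only if $T(z)=z$. So $G(z^{[k]})$ is nondecreasing, and $G$ takes one and the same positive value at all limit points of the trajectory. By Step 1 there is a limit point $x$, and $x>0$ because $G(x)>0$. By continuity $T(x)$ is also a limit point. Therefore $G(T(x))=G(x)$, and $T(x)=x$.

\medskip\noindent
\emph{Step 3: the trajectory converges to $x$.} Given $0<\varepsilon<1$, there is a time $k$ at which
$$
(1-\varepsilon)x\le z^{[k]}\le(1+\varepsilon)x .
$$
By \eqref{eq.order} and $T(x)=x$, these inequalities hold at all later times. Hence $z^{[k]}\to x$.

\medskip\noindent
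\emph{Necessity.} If $x$ is an equilibrium, \eqref{eq.balance} reads $\pi^\top P(x)=\pi^\top$, so that $P(x)\in\mathcal P(\Gamma,\pi)$.
\end{proof}

\begin{remark}
It may help to compare Step 1 with the classical way of bounding the scores. There one shows that the potential $G(z)/G(\Gamma z)$ is monotone along trajectories, and uses $Q$ to deduce a positive lower bound on the transition probabilities along the edges. One then splits the bipartite graph of $\Gamma$ into connected components, compares scores along paths, and controls the free scale factor of each component. Step 1 replaces all of these operations. The sets responsible for nonunique scores in \cite[Example 1]{BCD26} simply fall under the case ``none or all''.
\end{remark}

\begin{remark}
The proof applies without change to general matrix scaling. Let $\Gamma$ be any nonnegative rectangular matrix with no zero row or column, and let $a$, $b$ be positive unit-sum vectors. Replace $\pi_i$ by $a_i$ for row indices, and $\pi_j$ by $b_j$ for column indices. Then the Sinkhorn scaling vectors converge to a positive limit if and only if $a^\top Q=b^\top$ for some row-stochastic $Q$ with the same zero pattern as $\Gamma$.
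\end{remark}

\section{Maxentropic chains and consistency}

The two results of this section are known. We include them to show that they follow from Section 3, where neither was used.

\subsection{Maximization of entropy}

For a row-stochastic $Q$ with stationary distribution $\pi$, the entropy rate is $H(Q)=-\sum_{i,j}\pi_iq_{ij}\log q_{ij}$, with $0\log0=0$. The next statement contains the Luce representation and the entropy formula of \cite[Section 3]{BCD26}.

\begin{corollary}
Let $\pi\in\mathcal D(\Gamma)$, and let $x$ be the limit of any trajectory of \eqref{eq.sys}. Then $P(x)$ is the only maximizer of $H$ on $\mathcal P(\Gamma,\pi)$, and
$$
H(P(x))=\sum_i\pi_i\log\frac{(\Gamma x)_i}{x_i}.
$$
\end{corollary}

\begin{proof}
We have seen that $P(x)\in\mathcal P(\Gamma,\pi)$. For any $Q\in\mathcal P(\Gamma,\pi)$, Gibbs' inequality, applied to each row, gives
$$
H(Q)\le-\sum_{i,j:\ \Gamma_{ij}=1}\pi_iq_{ij}\log p_{ij}(x)
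=\sum_i\pi_i\log(\Gamma x)_i-\sum_j\pi_j\log x_j ,
$$
with equality if and only if $Q=P(x)$. The last expression does not depend on $Q$.
\end{proof}

In particular, the limiting chain does not depend on $z^{[0]}$, although the limiting scores do.

\subsection{The Hall-type condition}

Let $\Gamma_{in}(\mathcal A)$ be the set of nodes with an edge into $\mathcal A$, and $\Gamma_{out}(\mathcal A)$ the set of nodes reached by an edge from $\mathcal A$. Call $\mathcal A$ \emph{separated} if $\Gamma_{out}(\Gamma_{in}(\mathcal A))\subseteq\mathcal A$. Brualdi's criterion \cite{Brualdi68} is expressed by the condition
\begin{equation}
\label{eq.hall}
\pi(\mathcal A)\le\pi(\Gamma_{in}(\mathcal A)),\quad\text{with strict inequality unless $\mathcal A$ is separated.}
\end{equation}

\begin{corollary}
\label{cor.hall}
The distribution $\pi$ is consistent if and only if every $\mathcal A\subseteq\mathcal M$ satisfies \eqref{eq.hall}. If $\pi$ is not consistent, then for every trajectory the set $\mathcal J$ of unbounded scores violates \eqref{eq.hall}, and in particular is nonempty.
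\end{corollary}

\begin{proof}
If $Q\in\mathcal P(\Gamma,\pi)$, then
$$
\pi(\mathcal A)=\sum_{i\in\Gamma_{in}(\mathcal A)}\pi_i\sum_{j\in\mathcal A}q_{ij}\le\pi(\Gamma_{in}(\mathcal A)).
$$
Equality requires every inner sum to be $1$, so that $\mathcal A$ is separated.

It remains to show that $\pi$ is consistent whenever the set $\mathcal J$ of some trajectory satisfies \eqref{eq.hall}. The right side of \eqref{eq.inflow} tends to $\pi(\Gamma_{in}(\mathcal J))$, and it equals this number for all $k$ if $\mathcal J$ is separated. So \eqref{eq.hall} implies \eqref{eq.inflow}. The proof of Theorem \ref{th.main} used $Q$ only to obtain \eqref{eq.inflow}. Hence the trajectory converges to an equilibrium, and $\pi$ is consistent.
\end{proof}

For bipartite matching, the detection of violating sets after polynomially many Sinkhorn iterations is studied in \cite{HHS}.

\begin{example}
Take
$$
\Gamma=\begin{bmatrix}1&1\\1&0\end{bmatrix},\qquad \pi=\begin{bmatrix}1/2&1/2\end{bmatrix}^\top .
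$$
The set $\{2\}$ is not separated and has the same probability as $\Gamma_{in}(\{2\})=\{1\}$, so $\pi$ is not consistent. Here $T_1(z)<z_1$, and Corollary \ref{cor.hall} gives $\mathcal J=\{2\}$ for every trajectory. Yet $\pi$ is stationary for the chain that alternates between the two nodes and never uses the self-loop. Thus Step 1 does need $Q$ to be positive on every edge.
\end{example}

\section{Concluding remarks}

Theorem \ref{th.main} rests on the order properties \eqref{eq.order} and the identity \eqref{eq.balance}. Summed over the unbounded scores at the running maximum, the identity bounds the trajectory. Summed over all scores, it identifies the limit. The argument is qualitative, and for rates of convergence the finer analyses of \cite{FL89,BL18,Qu23,He26} are still needed.

\section*{Appendix}

\subsection*{The Lyapunov-like function need not decrease strictly}

The proof in \cite{BCD26} uses $V(z)=\max_j T_j(z)/z_j-1$, and asserts that $V(z^{[k+1]})=V(z^{[k]})$ forces $z^{[k+1]}=z^{[k]}$. The following example shows otherwise.

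\begin{example}
Let
$$
\Gamma=\begin{bmatrix}1&1&0\\0&1&1\\1&0&0\end{bmatrix},\qquad
\pi=\frac1{13}\begin{bmatrix}4\\8\\1\end{bmatrix},\qquad
Q=\begin{bmatrix}3/4&1/4&0\\0&7/8&1/8\\1&0&0\end{bmatrix}.
$$
The graph is irreducible and aperiodic, and $Q\in\mathcal P(\Gamma,\pi)$. Starting from $z^{[0]}=\begin{bmatrix}1&1&1\end{bmatrix}^\top$, as in \cite[Algorithm 1]{BCD26}, one finds
$$
z^{[1]}=\begin{bmatrix}4/3&4/3&1/4\end{bmatrix}^\top,\qquad
z^{[2]}=\begin{bmatrix}16/9&304/249&19/96\end{bmatrix}^\top .
$$
The ratios $z_j^{[2]}/z_j^{[1]}$ are $4/3$, $76/83$ and $19/24$. Hence $V(z^{[1]})=V(z^{[0]})=1/3$, although $z^{[1]}\ne z^{[0]}$.
\end{example}

\begin{thebibliography}{99}

\bibitem{BLP95}
S. Berry, J. Levinsohn and A. Pakes. Automobile prices in market equilibrium. \emph{Econometrica}, 63:841--890, 1995.

\bibitem{BCD26}
P. Bolzern, P. Colaneri and G. De Nicolao. Maximum entropy reconstruction of discrete-time Markov chains under partial information. arXiv:2611.02982, 2026.

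\bibitem{BL18}
J. Brossard and C. Leuridan. Iterated proportional fitting procedure and infinite products of stochastic matrices. In \emph{S\'eminaire de Probabilit\'es XLIX}, Springer, 2018. Numbering as in arXiv:1606.09126.

\bibitem{Brualdi68}
R. A. Brualdi. Convex sets of non-negative matrices. \emph{Canadian Journal of Mathematics}, 20:144--157, 1968.

\bibitem{BPS66}
R. A. Brualdi, S. V. Parter and H. Schneider. The diagonal equivalence of a nonnegative matrix to a stochastic matrix. \emph{Journal of Mathematical Analysis and Applications}, 16:31--50, 1966.

\bibitem{Csiszar75}
I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3:146--158, 1975.

\bibitem{Fortet40}
R. Fortet. R\'esolution d'un syst\`eme d'\'equations de M. Schr\"odinger. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 19:83--105, 1940.

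\bibitem{FL89}
J. Franklin and J. Lorenz. On the scaling of multidimensional matrices. \emph{Linear Algebra and its Applications}, 114--115:717--735, 1989.

\bibitem{GG04}
S. Gaubert and J. Gunawardena. The Perron--Frobenius theorem for homogeneous, monotone functions. \emph{Transactions of the American Mathematical Society}, 356:4931--4950, 2004.

\bibitem{George19}
M. George, S. Jafarpour and F. Bullo. Markov chains with maximum entropy for robotic surveillance. \emph{IEEE Transactions on Automatic Control}, 64:1566--1580, 2019.

\bibitem{HHS}
K. Hayashi, H. Hirai and K. Sakabe. Finding Hall blockers by matrix scaling. \emph{Mathematics of Operations Research}, doi:10.1287/moor.2022.0198.

\bibitem{He26}
K. He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963, 2026.

\bibitem{Idel16}
M. Idel. A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps. arXiv:1609.06349, 2016.

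\bibitem{Kumar15}
R. Kumar, A. Tomkins, S. Vassilvitskii and E. Vee. Inverting a steady-state. In \emph{Proceedings of the Eighth ACM International Conference on Web Search and Data Mining}, pages 359--368, 2015.

\bibitem{LN12}
B. Lemmens and R. Nussbaum. \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press, 2012.

\bibitem{Leonard19}
C. L\'eonard. Revisiting Fortet's proof of existence of a solution to the Schr\"odinger system. arXiv:1904.13211, 2019.

\bibitem{Luce59}
R. D. Luce. \emph{Individual Choice Behavior: A Theoretical Analysis}. Wiley, 1959.

\bibitem{Menon67}
M. V. Menon. Reduction of a matrix with positive elements to a doubly stochastic matrix. \emph{Proceedings of the American Mathematical Society}, 18:244--247, 1967.

\bibitem{Pretzel80}
O. Pretzel. Convergence of the iterative scaling procedure for non-negative matrices. \emph{Journal of the London Mathematical Society}, 21:379--384, 1980.

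\bibitem{Pukelsheim14}
F. Pukelsheim. Biproportional scaling of matrices and the iterative proportional fitting procedure. \emph{Annals of Operations Research}, 215:269--283, 2014.

\bibitem{Qu23}
Z. Qu, A. Galichon, W. Gao and J. Ugander. On Sinkhorn's algorithm and choice modeling. \emph{Operations Research}, doi:10.1287/opre.2023.0596. arXiv:2310.00260.

\bibitem{Sinkhorn74}
R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. II. \emph{Proceedings of the American Mathematical Society}, 45:195--198, 1974.

\bibitem{SK67}
R. Sinkhorn and P. Knopp. Concerning nonnegative matrices and doubly stochastic matrices. \emph{Pacific Journal of Mathematics}, 21:343--348, 1967.

\end{thebibliography}

\end{document}
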